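# Computing the Spark Beyond Unimodularity: Polynomial Time for Bounded Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing the spark of a matrix is NP-hard, but Tillmann showed that it takes polynomial time for unimodular matrices. We extend this to all rational matrices whose circuit imbalance is bounded by a constant after an unknown rescaling of the columns. This class contains the integer matrices with bounded subdeterminants, and also matrices with exponentially large ones, such as the incidence matrices of arbitrary undirected graphs. The algorithm is deterministic and need not know the imbalance, but the degree of its running time depends on it. For the same matrices, we recover in polynomial time every signal with fewer than half the spark many nonzeros from exact rational measurements. The key step is to show that short circuits form a set system of bounded VC-dimension. This also yields a deterministic $n^{O(\log\log n)}$-time girth algorithm for every fixed proper minor-closed class of matroids over a prime field.

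## 1 Introduction

For $A\in\mathbb{Q}^{m\times n}$ with nontrivial nullspace, we study the computation of

$$\operatorname{spark}(A):=\min\{\|x\|_0 : Ax=0,\ x\neq 0\}. \tag{1}$$

This number is the girth of the vector matroid $\mathcal M[A]$. It also marks the limit of sparse recovery: the measurements $Ax$ distinguish all $s$-sparse vectors exactly when $2s<\operatorname{spark}(A)$.

Problem (1) is NP-hard [24]. Tillmann [23, Theorem 5] proved that it is polynomially solvable if $A$ is unimodular. In that case, the nonzero entries of a *circuit vector* (a nonzero nullspace vector of minimal support) all have the same magnitude, so $\ell_1$-minimization counts nonzeros exactly. The deviation from this property is measured by the *circuit imbalance* [9],

$$\kappa(A):=\max\{|x_i/x_j| : x \text{ a circuit vector of } A,\ i,j\in\operatorname{supp}(x)\}.$$

Since column scaling does not affect the spark, we use the smaller parameter

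$$\kappa^*(A):=\inf\{\kappa(A\Lambda):\Lambda\text{ positive diagonal}\}.$$

Unimodular matrices have $\kappa^*=1$. Our main result allows any fixed value.

**Theorem 1.** *There is a deterministic algorithm that, given a rational matrix $A$ and a rational $\alpha\ge1$, computes $\operatorname{spark}(A)$ and lists all circuits of size at most $\alpha\operatorname{spark}(A)$ in time*

$$n^{(2\alpha\kappa^*(A))^{O(1)}}\cdot \mathcal L^{O(1)},$$

*where $\mathcal L$ is the encoding length of the input. No bound on $\kappa^*(A)$ has to be supplied.*

By Cramer's rule, an integer matrix of full row rank whose maximal subdeterminants are at most $\Delta$ in absolute value has $\kappa\le\Delta$. Bounded imbalance is a much weaker assumption. For example, the $0/1$ incidence matrix of every graph has $\kappa\le2$ [9], while that of $K_{3s}$ has maximal subdeterminants of absolute values $2,4,\dots,2^s$. In particular, Theorem 1 answers the question in [23, Remark 8] whether the spark of incidence matrices of non-bipartite graphs can be computed efficiently.

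The same method performs sparse recovery up to the uniqueness threshold.

**Theorem 2.** *Given rational $A$ and $b$ such that $b=A\hat x$ for some $\hat x$ with $2\|\hat x\|_0<\operatorname{spark}(A)$, the vector $\hat x$ can be computed deterministically in time $n^{(2\kappa^*(A))^{O(1)}}\mathcal L^{O(1)}$.*

Without a well-balanced real representation, we obtain a slightly superpolynomial bound.

**Theorem 3.** *Fix one of the following classes:*

1. *a proper minor-closed subclass of the $\mathbb F_p$-representable matroids, for a prime $p$;*
2. *the $\mathbb C$-representable matroids with no $U_{2,\ell}$-minor and no $U_{\ell-2,\ell}$-minor, for some $\ell\ge4$.*

*The girth of an $n$-element member, given by an independence oracle, can be computed deterministically in time $n^{O(\log\log n)}$, where the implied constant depends on the class.*

Section 2 discusses earlier work. In Section 3 we bound the number of short circuits, and in Section 4 we construct the sets of elements that our algorithms delete. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6. Section 7 collects open questions.

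### 1.1 Notation & Preliminaries

We follow [19] for matroid theory. Input matroids have ground set $[n]:=\{1,\dots,n\}$ with $n\ge2$ and contain a circuit. We write $\overline S:=[n]\setminus S$. A matroid without circuits has infinite girth. The *nullity* of a set $S$ is $\nu(S):=|S|-r(S)$. A *point* is a flat of rank one, a *cobasis* is the complement of a basis, and a set is *cyclic* if it is a union of circuits.

The *series classes* of $S$ are the parallel classes of non-loops in the dual of the restriction $\mathcal M|S$. Every circuit contained in $S$ is a union of series classes of $S$. These classes can be found with polynomially many independence tests.

Every nonzero $x$ with $Ax=0$ has a *conformal decomposition*: it is a sum of circuit vectors $c$ with $c_jx_j>0$ for all $j\in\operatorname{supp}(c)$, see [9].

A set system *shatters* $T$ if every subset of $T$ is the intersection of $T$ with a member. Its *VC-dimension* is the largest size of a shattered set. By the Sauer–Shelah lemma [21], a system of VC-dimension at most $D$ on $n$ elements has at most $(n+1)^D$ members.

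## 2 Related Work

The closest results concern regular matroids, i.e., the case $\kappa^*=1$. Gurjar and Vishnoi [14] bounded the number of circuits of size at most $\alpha$ times the girth by $n^{O(\alpha^2)}$. Chandrasekaran, Chekuri and Zhu [3] improved this to $n^{O(\alpha)}$ and enumerated these circuits by random deletion; see also Streit [22]. The proofs in [3, 14] rest on Seymour's decomposition theorem. Our dependence on $\alpha$ is worse, but we need no decomposition.

Geelen, Gerards and Whittle [11] conjectured that the girth is computable in polynomial time in every proper minor-closed class of binary matroids. Geelen and Kapadia [12] gave randomized algorithms for low-rank perturbations of graphic matroids and their duals, and [3] remarks that random deletion also handles such perturbations of regular matroids. Cong, Xu and Zhao [4] derandomized Karger's contraction algorithm by packing, under a density hypothesis.

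Several of our ingredients are borrowed. Lemma 6 adapts the idea of Davies, Hatzel, Knauer, McCarty and Ueckerdt [7] of finding short circuits by contracting part of a basis and applying a growth rate bound. Kleinberg [17] used the VC-dimension to study small cuts in graphs, and the labelling argument in Theorem 5 is Assouad's [2]. Deleting coordinates in the hope of missing an unknown support goes back to Prange [20]. Doubling the girth in rounds, as in Section 6, is taken from Fenner, Gurjar and Thierauf [10], and the final packing step there is modelled on Karger [16]. The rescaling in Lemma 8 is due to Dadush, Huiberts, Natura and Végh [6]. Girth bounds related to Lemma 11 were obtained from matroid structure theory by Nelson and van Zwam [18].

## 3 Bounds on the Number of Short Circuits

For $\gamma\ge1$, call a matroid *$\gamma$-thin* if every rank-$d$ minor of it or of its dual has at most $\gamma d^4$ points. This property passes to minors, and it covers all cases that we consider.

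**Proposition 4.** *The matroid $\mathcal M[A]$ is $805\kappa(A)$-thin. For each class in Theorem 3, there is an integer $\gamma$ such that all members are $\gamma$-thin.*

*Proof.* All minors of $\mathcal M[A]$ and of its dual have real representations with imbalance at most $\kappa(A)$ [9]. By [5, Theorem 1.1], a real matrix with $d\ge4$ rows, imbalance $\kappa$ and pairwise non-collinear columns has at most $\pi d^4\kappa$ columns. For $d<4$, take the direct sum with an identity matrix of order $4-d$ and use $256\pi<805$.

By the growth rate theorem [13], a minor-closed class contains all simple rank-2 matroids, or contains all $\mathbb F_q$-representable matroids for some prime power $q$, or has $O(d^2)$ points in each rank-$d$ member. For a proper subclass of the $\mathbb F_p$-representable matroids, only the last case is possible, since $\mathbb F_p$ has no proper subfield. The same applies to the class of duals.

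Finally, a $\mathbb C$-representable matroid of rank $d\ge3$ with no $U_{2,\ell}$-minor has at most $\ell d^4/4$ points [5, Theorem 1.5]. Hence the members of the second class are $\ell$-thin. □

In a $\gamma$-thin matroid, the dual of $\mathcal M|S$ has rank $\nu(S)$, so

$$S\text{ has at most }\gamma\,\nu(S)^4\text{ series classes.} \tag{2}$$

By testing all unions of series classes, we can therefore list the circuits in $S$ with $2^{\gamma\nu(S)^4}n^{O(1)}$ independence tests. If $\nu(S)=2$, these circuits are the complements of the points of the dual, so there are at most $16\gamma$ of them.

Both of our algorithms depend on the following result.

**Theorem 5.** *For $\gamma,\alpha\ge1$, there is an integer $D(\gamma,\alpha)=(2\gamma\alpha)^{O(1)}$ with the following property. In a $\gamma$-thin matroid with at most $n$ elements and girth at least $g>0$, the cyclic sets of size at most $\alpha g$ have VC-dimension at most $D(\gamma,\alpha)$. In particular, there are at most $(n+1)^{D(\gamma,\alpha)}$ such sets.*

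For the proof, we first show that sets not much larger than the girth have bounded nullity.

**Lemma 6.** *Let $\mathcal M$ be $\gamma$-thin with girth at least $g>0$, and let $|S|\le\beta g$ with $\beta\ge1$. Then $\nu(S)\le(64\gamma\beta)^8$.*

*Proof.* Put $d:=\nu(S)$. We may assume $d\ge2$. We may also assume $g\ge4$, as otherwise $d\le|S|\le4\beta$.

Let $B$ be a basis of $S$. For distinct $e,f\in S\setminus B$, the set $B\cup\{e,f\}$ has nullity two and thus contains at most $16\gamma$ circuits. Over all pairs, this gives at most $8\gamma d^2$ circuits. Each has at least $g-2\ge g/2\ge|B|/(2\beta)$ elements in $B$.

Draw $t:=\lfloor2\beta\ln(8\gamma d^2)\rfloor+1$ elements of $B$ uniformly and independently. They miss a given one of these circuits with probability at most $\exp(-t/(2\beta))<1/(8\gamma d^2)$. So some $T\subseteq B$ with $|T|\le t$ meets them all.

Thus $(B\setminus T)\cup\{e,f\}$ is independent for every pair $e,f$ as above. The elements of $S\setminus B$ therefore span $d$ distinct points of $(\mathcal M|S)/(B\setminus T)$, which has rank $|T|$. Using $\ln y\le16y^{1/16}$, we get

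$$d\le\gamma t^4\le\gamma\big(3\beta\ln(8\gamma d^2)\big)^4\le\gamma(48\beta)^4(8\gamma)^{1/4}\sqrt d .$$

Hence $d\le\sqrt8\,\gamma^{5/2}(48\beta)^8\le(64\gamma\beta)^8$. □

*Proof of Theorem 5.* Suppose that a set of $2^s$ elements is shattered, where $s\ge1$. Label its elements bijectively by $\{0,1\}^s$. For each $i\in[s]$, choose a cyclic set $Y_i$ of size at most $\alpha g$ that contains exactly those labelled elements whose $i$-th bit is one.

Let $S:=Y_1\cup\dots\cup Y_s$. Lemma 6 gives $\nu(S)\le(64\gamma\alpha s)^8$. Each $Y_i$ is a union of series classes of $S$, so the $2^s-1$ elements with nonzero label lie in distinct series classes. By (2),

$$2^s-1\le\gamma(64\gamma\alpha)^{32}s^{32}.$$

Since $s^{32}=O(2^{s/2})$, this forces $2^s\le(2\gamma\alpha)^{O(1)}$. Every shattered set contains one of at least half its size whose cardinality is a power of two. This bounds the VC-dimension, and the Sauer–Shelah lemma gives the count. □

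## 4 Deletion Sets

We want to delete elements so that an unknown small set survives, while polynomially many unknown larger sets are hit. Expander walks provide a short list of candidates.

**Lemma 7.** *Given integers $1\le k\le n$ and $t\ge1$, one can construct in time $2^{O(t)}n^{O(1)}$ a list $\mathcal Z_{k,t}$ of subsets of $[n]$, with repetitions allowed, whose uniformly random entry $Z$ satisfies*

$$\Pr[Z\cap T=\emptyset]\ge\tfrac12\,3^{-t}\ \text{ if }|T|\le k,\qquad \Pr[Z\cap Y=\emptyset]\le6^{-t}\ \text{ if }|Y|\ge32k. \tag{3}$$

*Consequently, if $2^t>2N$, then for every $T$ with $|T|\le k$ and any at most $N$ sets of size at least $32k$, some entry misses $T$ and meets all these sets.*

*Proof.* Choose a prime $p$ with $2n\le p\le4n$. For $v=(a,b)\in\mathbb Z_p^2$, let

$$R_v:=\{j\in[n] : (aj+b)\bmod p<\lfloor p/(2k)\rfloor\}.$$

For uniform $v$, the events $j\in R_v$ are pairwise independent with a common probability $\rho\in[1/(4k),1/(2k)]$. By the union bound, $R_v$ misses $T$ with probability at least $1/2$. By Chebyshev's inequality, it misses $Y$ with probability at most $1/(\rho|Y|)\le1/8$.

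A fixed power of the Margulis–Gabber–Galil graph [15, Section 8] is an explicit regular multigraph on $\mathbb Z_p^2$ of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\lambda:=1/24$. Consider a random $t$-step walk from a uniform vertex. It stays inside a vertex set of density $\mu$ with probability at most $(\mu+\lambda)^t$. If $\mu>6\lambda$, this probability is at least $\mu(\mu-2\lambda)^t$; see [1] and [15, Section 3].

Let $\mathcal Z_{k,t}$ contain $R_{v_0}\cup\dots\cup R_{v_t}$ for each walk $v_0,\dots,v_t$. Then (3) follows from $1/2-2\lambda>1/3$ and $1/8+\lambda=1/6$. The last assertion holds because $N6^{-t}<\frac12 3^{-t}$. □

## 5 Matrices of Bounded Circuit Imbalance

### 5.1 Preprocessing

We begin with a nearly optimal column scaling. We include the argument to show that it can be done in rational arithmetic.

**Lemma 8** (cf. [6]). *A rational positive diagonal matrix $\Lambda$ with $\kappa(A\Lambda)\le\kappa^*(A)^3$ can be computed in polynomial time.*

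*Proof.* The components of a matroid can be found in polynomial time, and we treat each separately. Fix an element $e$ of the component and put $\Lambda_{ee}:=1$. For every other element $j$, delete elements as long as $e$ and $j$ remain in a common component. What is left is a circuit containing both. With $x$ its circuit vector, put $\Lambda_{jj}:=|x_j/x_e|$.

Suppose $\kappa(A\Lambda')\le K$, where we may normalize $\Lambda'_{ee}=1$. The circuit vectors of $A\Lambda'$ arise from those of $A$ by applying $(\Lambda')^{-1}$. Hence $\Lambda_{jj}/\Lambda'_{jj}\in[1/K,K]$ for all $j$. Replacing $\Lambda'$ by $\Lambda$ thus changes any ratio of entries by a factor of at most $K^2$, so $\kappa(A\Lambda)\le K^3$. □

It therefore suffices to prove Theorems 1 and 2 with $\kappa:=\kappa(A)$ in place of $\kappa^*(A)$. For the rest of this section, let $\gamma:=805\kappa$.

### 5.2 The $\ell_1$-Minimization Subproblems

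Fix $k\in[n]$. For $V,Z\subseteq[n]$ and $e\notin V\cup Z$, consider the linear program

$$\min\{\|x_{\overline V}\|_1 : Ax=0,\ x_Z=0,\ x_e=1\}, \tag{4}$$

whose value is $\infty$ if it is infeasible. We call the pair $(V,Z)$ *closed* if this value exceeds $k$ for every $e\notin V\cup Z$. This can be tested in polynomial time.

**Lemma 9.**

1. *If $(V,Z)$ is closed, then every $x$ with $Ax=0$, $x_Z=0$ and $x_{\overline V}\ne0$ satisfies $\|x_{\overline V}\|_1>k\|x_{\overline V}\|_\infty$. In particular, $V$ contains every circuit of size at most $k$ that misses $Z$.*
2. *If $(V,Z)$ is not closed, one can find in polynomial time a circuit $X$ with $X\cap Z=\emptyset$ and $1\le|X\setminus V|\le\kappa k$.*

*Proof.* For item 1, let $e\in\overline V$ maximize $|x_e|$. Then $x/x_e$ is feasible for (4), which gives the inequality. It implies that $x$ has more than $k$ nonzeros.

For item 2, choose $e$ such that (4) has value at most $k$. Greedily enlarge $Z$ to an inclusion-wise maximal set $Z'\subseteq[n]\setminus\{e\}$ for which this remains true. We claim that $X:=\overline{Z'}$ is as required.

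Let $x$ be an optimal solution for $Z'$, with conformal decomposition $x=\sum_ic^i$. Then $c^i_e\ge0$ for all $i$, and

$$\sum_i\|c^i_{\overline V}\|_1=\|x_{\overline V}\|_1\le k=k\sum_ic^i_e .$$

So some term $c$ has $c_e>0$ and $\|c_{\overline V}\|_1\le kc_e$. The vector $c/c_e$ has objective value at most $k$ and vanishes on $Z'$. By maximality of $Z'$, its support is exactly $X$, so $X$ is a circuit. We have $e\in X\setminus V$. Every nonzero entry of $c$ has magnitude at least $c_e/\kappa$, whence $|X\setminus V|\le\kappa k$. □

### 5.3 The Algorithm

The circuits from Lemma 9 need not be short enough. We therefore accumulate them in $V$ until the pair is closed, and give up if $V$ becomes large.

> **Algorithm 1** (Construction of closed pairs; input $A$ and $k$)
>
> For $t=1,2,\dots$:
>
> 1. For each entry $Z$ of $\mathcal Z_{k,t}$:
>    - Set $V:=\emptyset$.
>    - While $|V|<32k$ and $(V,Z)$ is not closed, find $X$ as in Lemma 9 and set $V:=V\cup X$.
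>    - If $|V|\ge32k$, mark the entry as *failed*. Otherwise, record $(V,Z)$.
> 2. If the fraction of failed entries is less than $\frac12 3^{-t}$, return the pairs recorded for this $t$.

**Proposition 10.** *Let $\alpha\ge1$ and $\operatorname{spark}(A)\ge k/\alpha$. Then Algorithm 1 runs in time $n^{(2\alpha\kappa)^{O(1)}}\mathcal L^{O(1)}$. Every returned pair $(V,Z)$ is closed and has $\nu(V)\le(2\alpha\kappa)^{O(1)}$. For every $T\subseteq[n]$ with $|T|\le k$, some returned pair has $Z\cap T=\emptyset$.*

*Proof.* Each pass of the while loop enlarges $V$, so each entry takes polynomial time. If $Z$ fails, the final set $V$ is cyclic, misses $Z$, and satisfies $32k\le|V|\le(32+\kappa)k$. By Proposition 4 and Theorem 5 with $g=k/\alpha$, the number of cyclic sets in this size range is at most

$$N:=(n+1)^{D(\gamma,(32+\kappa)\alpha)}.$$

By (3), the fraction of failed entries is at most $N6^{-t}$. So the algorithm stops no later than the first $t$ with $2^t>2N$, and the running time follows from Lemma 7.

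Recorded pairs are closed and have $|V|<32k$, so Lemma 6 with $\beta=32\alpha$ bounds $\nu(V)$. At termination, (3) shows that more entries miss $T$ than have failed. This gives the last claim. □

*Proof of Theorem 1.* Suppose $\operatorname{spark}(A)\ge k/\alpha$. By Proposition 10 and Lemma 9, every circuit of size at most $k$ lies in the set $V$ of a returned pair. By (2), each such $V$ has $(2\alpha\kappa)^{O(1)}$ series classes. Testing all their unions lists the circuits of size at most $k$ within the claimed time.

Apply this procedure for $k=1,2,\dots$ until a circuit is found. Every call has $\operatorname{spark}(A)\ge k$, and the last has $\operatorname{spark}(A)=k$. One more call with $k=\min\{n,\lfloor\alpha\operatorname{spark}(A)\rfloor\}$ gives the required list. The value $\kappa$ is used only in the analysis. □

### 5.4 Sparse Recovery

*Proof of Theorem 2.* Compute $k:=\operatorname{spark}(A)$ and run Algorithm 1. For every returned pair, we generate candidate solutions of $Ax=b$ as described below. Any solution with fewer than $k/2$ nonzeros equals $\hat x$, so it suffices to show that $\hat x$ is a candidate.

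By Proposition 10, some pair $(V,Z)$ has $\hat x_Z=0$. Compute an optimal solution $x^0$ of

$$\min\{\|x_{\overline V}\|_1 : Ax=b,\ x_Z=0\}.$$

Put $y:=\hat x-x^0$ and $T:=\operatorname{supp}(\hat x)\setminus V$. If $y_{\overline V}\neq0$, then Lemma 9 gives $2\|y_T\|_1\le k\|y_{\overline V}\|_\infty<\|y_{\overline V}\|_1$. Hence

$$\|x^0_{\overline V}\|_1\ge\|\hat x_{\overline V}\|_1+\|y_{\overline V}\|_1-2\|y_T\|_1>\|\hat x_{\overline V}\|_1,$$

contradicting optimality. So $y$ belongs to $W:=\{w: Aw=0,\ \operatorname{supp}(w)\subseteq V\}$.

It remains to find $y$. The coordinate functionals on $W$ represent the dual of $\mathcal M[A]|V$. They vanish outside the series classes of $V$, and are nonzero and proportional within each class. For each class $P$, choose $e_P\in P$ and write $w_j=\lambda_jw_{e_P}$ for $j\in P$ and $w\in W$. Then $\hat x_j=0$ if and only if $y_{e_P}=-x^0_j/\lambda_j$. Let $v_P$ be a most frequent value of $-x^0_j/\lambda_j$ over $j\in P$.

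Call $P$ *good* if $\hat x$ vanishes on more than half of $P$. Then $y$ solves

$$w\in W,\qquad w_{e_P}=v_P\ \text{ for all good }P. \tag{5}$$

The difference of two solutions of (5) is a nullspace vector supported on the other classes. These contain at most $2\|\hat x\|_0<\operatorname{spark}(A)$ elements in total, so $y$ is the only solution.

We try all $2^{(2\kappa)^{O(1)}}$ possibilities for the set of good classes. Whenever (5) has a unique solution $w$, we take $x^0+w$ as a candidate. One of these is $\hat x$. □

## 6 Matroid Girth via an Independence Oracle

Linear programming is no longer available in this setting. Instead, we raise the girth by repeated deletion until the following lemma applies. Throughout, $\gamma$ is a fixed integer and $D:=D(\gamma,2)$.

**Lemma 11.** *Let $1\le q\le n+1$ be an integer. A $\gamma$-thin matroid $\mathcal M$ with at most $n$ elements and girth at least $L:=2q(D+3)\ln(n+1)$ has $q$ pairwise disjoint cobases.*

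*Proof.* For $j=0,\dots,\lfloor\log_2n\rfloor$, let $R_j$ contain each element with probability $2^{-j-1}/q$, with all choices independent.

Suppose that $\mathcal M\setminus(R_0\cup\dots\cup R_{j-1})$ has girth at least $2^jL$. By Theorem 5, it has at most $(n+1)^D$ circuits of size at most $2^{j+1}L$. The set $R_j$ misses each of them with probability at most $\exp(-L/(2q))=(n+1)^{-D-3}$. So deleting $R_j$ raises the girth to at least $2^{j+1}L$, except with probability at most $(n+1)^{-3}$. Consequently, $\bigcup_jR_j$ meets every circuit with probability at least $1-(n+1)^{-2}$.

This union contains each element independently with probability at most $1/q$. By monotonicity, each class of a uniformly random $q$-colouring also meets every circuit with probability at least $1-(n+1)^{-2}$. Hence there is a colouring in which all classes do. A set meeting every circuit has an independent complement and therefore contains a cobasis. □

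*Proof of Theorem 3.* By Proposition 4, the input $\mathcal M$ is $\gamma$-thin. As before, it suffices to find a circuit of size $k$, if there is one, given that the girth is at least $k$. Let $C$ be such a circuit. Put

$$f:=(2048\gamma)^8,\qquad N:=(n+1)^{\max\{D,\,D(\gamma,64)\}},\qquad L:=2(k+1)(D+3)\ln(n+1).$$

Let $t$ be the least integer with $2^t>2N$, and let $J\ge0$ be the least integer with $2^J\cdot32k\ge L$. Then $t=O(\log n)$ and $J=O(\log\log n)$.

We claim that there are $Z_0,\dots,Z_J\in\mathcal Z_{k,t}$, all missing $C$, and a set $F$ with $|F|\le f$, such that

$$\mathcal M_j:=\mathcal M\setminus(F\cup Z_0\cup\dots\cup Z_j)\ \text{ has girth greater than }2^j\cdot32k\qquad(0\le j\le J).$$

By Theorem 5 and Lemma 7, some $Z_0$ misses $C$ and meets all cyclic sets of size between $32k$ and $64k$. Let $V$ be the union of all circuits of size at most $32k$ that miss $Z_0$. Then $|V|<32k$, since otherwise adding these circuits one at a time would produce a cyclic set in the excluded range. Lemma 6 gives $\nu(V)\le f$. Let $F$ be a cobasis of $\mathcal M|V$. It meets every circuit in $V$, which proves the claim for $j=0$.

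For $j\ge1$, Theorem 5 shows that $\mathcal M_{j-1}$ has at most $N$ circuits of size at most $2^j\cdot32k$. All have size greater than $32k$. By Lemma 7, some $Z_j$ meets them all and misses $C$. This completes the induction.

The algorithm tries all tuples $(Z_0,\dots,Z_J)$ and all sets $F$ with $|F|\le f$. For each choice, it uses Edmonds' polynomial-time algorithm [8] to find $k+1$ disjoint cobases of $\mathcal M_J$, if they exist. For each such cobasis $B^*$, it lists the circuits of $\mathcal M$ contained in

$$S:=[n]\setminus(B^*\cup Z_0\cup\dots\cup Z_J).$$

The set $S\setminus F$ is a basis of $\mathcal M_J$. So $\nu(S)\le f$, and the listing takes polynomial time by (2).

For the choice in the claim, the $k+1$ cobases exist by Lemma 11. One of them misses $C$, because $|C|=k$, and then $C\subseteq S$. The total time is $|\mathcal Z_{k,t}|^{J+1}n^{O(1)}=n^{O(\log\log n)}$. □

## 7 Concluding Remarks and Outlook

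Polynomial-time spark computation does not require $\ell_1$-minimization to be exact. The constant-factor guarantee provided by bounded circuit imbalance suffices, because there are only polynomially many small cyclic sets. The exponents in our proofs are very large, so the algorithms do not compete in practice with the branch & cut method of [23].

Two questions are left open here. The first is whether the spark can be computed in time $h(\kappa^*)\mathcal L^{O(1)}$ for some function $h$. The second is whether the factor $\log\log n$ in Theorem 3 can be removed; as it stands, that theorem falls short of the polynomial bound conjectured in [11]. The factor arises because we enumerate all $J+1$ deletion sets jointly, lacking a test for the success of a single round.
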